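# Uniform Inference in High-Dimensional Additive Models with One Sparse Regression, Beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform confidence bands for $f_1$ in the model $Y=f_1(X_1)+f_{-1}(X_{-1})+\varepsilon$ with high-dimensional $X_{-1}$. For a sieve of dimension $d_1$, Bach, Klaassen, Kueck and Spindler obtain asymptotically exact bands when the outcome regression and the auxiliary regressions all have sparsity below $\sqrt{n/d_1}$. We show that only one side has to be sparse, and that the admissible sparsity increases with $d_1$. If the dependence between $X_1$ and $X_{-1}$ has smoothness $\rho$, exact bands of oracle width exist up to sparsity $\max\{\sqrt n,\ n(d_1/n)^{(2\rho+1)/(4\rho+1)}\}$, apart from logarithms. A lower bound shows that this threshold is sharp. The procedure runs in polynomial time and is not told the sparsity, the value of $\rho$, or which side is sparse.

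## 1 Introduction

Additivity keeps nonparametric regression feasible when there are many covariates. If one covariate is of particular interest, a natural specification is
$$Y=f_1(X_1)+f_{-1}(X_{-1})+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\tag{1.1}$$
where $X_{-1}=(X_2,\dots,X_p)$. The component $f_1$ is expanded in $d_1$ basis functions $g$, and $f_{-1}$ in a dictionary $h$ whose size $d_2$ may exceed the sample size $n$. Put $L=\log((d_1+d_2)\vee n)$. Estimation under sparsity is well understood (Meier et al., 2009). Less is known about how much sparsity a confidence band for $f_1$ requires.

Bach, Klaassen, Kueck and Spindler (2020), henceforth BKKS, construct an asymptotically exact band that allows heteroskedastic errors with $q\ge4$ moments. They regress $Y$ on the dictionary, with sparsity $s_1$, and each $g_l$ on the remaining dictionary elements, with sparsity $s_2$. For splines, their Theorem 1 requires
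$$\max(s_1,s_2)\,L\ll n^{1/2-1/q}\,d_1^{-1/2}.\tag{1.2}$$
Their Comment 4.2 argues heuristically that auxiliary sparsity, or a related condition, cannot be avoided.

The aim of this paper is to find the sparsity that is actually needed. Up to powers of $\log n$, the answer is
$$\min(s_1,s_2)\,L\ll s_*:=\max\Big\{\sqrt n,\ \ n\,(d_1/n)^{\frac{2\rho+1}{4\rho+1}}\Big\},\tag{1.3}$$
where $\rho$ is the smoothness of $x\mapsto\mathbb E[h\mid X_1=x]$. Below this threshold we give an asymptotically exact band of width $\sqrt{d_1\log n/n}$, the order available when $f_{-1}$ is known. Above it, no valid band is that narrow. If the conditional density of $X_1$ is sparse in the dictionary, $f_{-1}$ may be any function with four moments.

For a twice differentiable $f_1$ one takes $d_1\approx n^{1/5}$. Condition (1.2) then stops at $n^{2/5-1/q}$, while (1.3) reaches $n^{5/9}$ for $\rho=2$ and approaches $n^{3/5}$ for large $\rho$. We use conditions on the design that BKKS do not, including a moment bound for linear combinations of the dictionary. Proposition 1 shows that these additions are unnecessary in their regime.

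Among earlier results for (1.1), Kozbur (2021) treats scalar functionals of $f_1$, and Gregory et al. (2021) prove an oracle property under Gaussian errors. Both need sparsity on both sides. Lu et al. (2020) construct bands with a kernel-sieve estimator. Fan et al. (2023) obtain bands without a sparse precision matrix when the errors are homoskedastic. All four assume a sparse outcome model.

Guo and Zhang (2019) observed that a local target tolerates more nuisance error than a regression coefficient does. Their pointwise intervals for $f_1'$ use a model for the law of $X_1$ given $X_{-1}$ and a consistent estimator of $f_{-1}$. The second term in (1.3) quantifies this tolerance when only one side has structure.

For a scalar parameter, it is known that one sparse nuisance can suffice. See Javanmard and Montanari (2014), Bradic et al. (2019), Bradic et al. (2022), Wang and Shah (2024), and especially Liu et al. (2023), who calibrate both nuisances without knowing which is sparse. Gu et al. (2026) and Gu (2026) study related corrections for black-box learners. For scalar parameters the threshold $\sqrt n/L$ cannot be passed in general (Cai and Guo, 2017). To our knowledge, both the threshold (1.3) and exact bands with an unstructured $f_{-1}$ are new.

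### 1.1 Organization of the Paper

Section 2 describes the setting and Section 3 the estimator. Section 4 states the results, which are proved in Section 5. Appendix A treats the bootstrap and Appendix B the nuisance estimators. The paper is theoretical and reports no simulations.

### 1.2 Notation

We observe $n$ independent copies of $W=(Y,X)$ with law $P\in\mathcal P_n$, and $\|\cdot\|_{P,q}$ is the $L^q(P)$ norm. The constants in $\lesssim$ and $\asymp$ depend only on the level $\alpha\in(0,1)$ and on the fixed constants in the assumptions. All $o(\cdot)$ terms are uniform over $\mathcal P_n$, and inequalities are claimed for large $n$. Scalar functions act on vectors coordinatewise. We write $\mathrm{clip}_t(y)=(-t)\vee y\wedge t$ and $\mathrm{soft}_t(y)=y-\mathrm{clip}_t(y)$.

## 2 Setting

### 2.1 Motivation and Illustration

The following heuristic explains (1.3). Expand $f_1$ in wavelets and put $r^2=\min(s_1,s_2)L/n$. Debiasing leaves a bias of order $r^2$ in each coefficient. At level $j$ this moves the curve by $2^{j/2}r^2$, whereas the band has width about $\sqrt{d_1/n}$. Coarse coefficients may therefore be biased by much more than $n^{-1/2}$.

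Fine coefficients have no such slack, but they are hardly confounded. A wavelet of level $j$ has correlation of order $\epsilon_j=2^{-j(\rho+1/2)}$ with the nuisance dictionary. An estimator that exploits both facts has bias
$$\sum_j2^{j/2}\,r\min(r,\epsilon_j).$$
Comparing this with $\sqrt{d_1/n}$ gives (1.3). To attain it we need nuisance estimators that nearly solve their population normal equations even when the target is dense, and that lose no accuracy when the target is sparse or small.

### 2.2 Formal Setting

Let $g=g(X_1)\in\mathbb R^{d_1}$, $h=h(X_{-1})\in\mathbb R^{d_2}$ and $D=d_1+d_2$. For a known orthogonal matrix $Q$, put $Z=Q(g^T,h^T)^T$ and $\ell_l=Qe_l$. Define
$$\Sigma=\mathbb E[ZZ^T],\qquad \beta_*=\Sigma^{-1}\mathbb E[ZY],\qquad a_l=\Sigma^{-1}\ell_l,\qquad\theta_{*,l}=\ell_l^T\beta_*\qquad(l\le d_1).$$
The variable $Z^Ta_l$ is the residual of the $l$-th auxiliary regression divided by its second moment. The sieve version of $f_1$ is $G(x)=g(x)^T\theta_*$. Inference is conducted on an interval $I$.

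Let $K\ge1$ be a known bound on $\|Z\|_\infty$, and set
$$\lambda=K\sqrt{L\log^3n/n},\qquad [v]=|v|\wedge\lambda,\qquad H_t(v)=\max\{u^Tv:\ \|u\|_\infty\le\lambda,\ \|u\|_2\le t\}.$$
Capped coefficients such as $[v]$ were used to measure sparsity by Zhang and Zhang (2014). The bias of our estimator of $\theta_{*,l}$ will be governed by
$$\kappa_l=\min\big\{H_{\|[a_l]\|_2}([\beta_*]),\ \ H_{\|[\beta_*]\|_2}([a_l])\big\}.$$
For every set $S$ of coordinates, Hölder's inequality gives
$$H_t([v])\le\min\{\lambda\|[v]_S\|_1,\ t\|[v]_S\|_2\}+t\|v_{S^c}\|_2.\tag{2.1}$$

## 3 Estimation

### 3.1 Estimation and Algorithm

Let $T=\lceil\log^{3/2}n\rceil$. Set aside $T+1$ training batches of size $m=\lfloor n/\log^2n\rfloor$. The remaining $N=n-o(n)$ observations form the main sample. Let $A\ge1$ be the constant of Assumption A.1 below.

Each of $\beta_*,a_1,\dots,a_{d_1}$ is the root $v_*$ of an equation
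$$\mathbb E[\zeta(W,v)]=\Sigma(v_*-v)=0.$$
For $\beta_*$ take $\zeta(W,v)=Z(Y-Z^Tv)$. For $a_l$ take $\zeta(W,v)=\ell_l-ZZ^Tv$.

**Algorithm 1 (nuisance estimation).**

1. *Pilot.* Start at $v_0=0$. For $t=1,\dots,T$, divide batch $t$ into $\lceil32L\rceil$ equal blocks, discarding any remainder. Let $\hat\mu_t$ be the coordinatewise median of the block means of $\zeta(W,v_{t-1})$, and set $v_t=\mathrm{soft}_\lambda(v_{t-1}+\hat\mu_t/A)$. Put $\tilde v=v_T$.

2. *Calibration.* Let $W_1,\dots,W_m$ be the last batch and $\tau=L/(m\lambda)$. For each radius $R=2^i/n$ with integer $0\le i\le2\log_2n$, start at $\Gamma_0=0$. For $t=1,\dots,m$, put $w_t=\sinh(\Gamma_{t-1})$ and
$$c_t=\begin{cases}R\,w_t/\|w_t\|_2&\text{if }R\|w_t\|_2>\lambda\|w_t\|_1,\\0&\text{otherwise,}\end{cases}\qquad \Gamma_t=\Gamma_{t-1}+\mathrm{clip}_1\big(\tau\zeta(W_t,\tilde v+c_t)\big).$$

3. Take the smallest $R$ with $\|\Gamma_m\|_\infty\le8L$ and return $\hat v=\tilde v+m^{-1}\sum_tc_t$. If there is none, return $\tilde v$.

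**Algorithm 2 (confidence band).**

1. Compute $\hat\beta$ and $\hat a_1,\dots,\hat a_{d_1}$ by Algorithm 1, and put $\psi_l(W)=(Z^T\hat a_l)(Y-Z^T\hat\beta)$.

2. Let $\bar\psi$ and $\hat\Omega$ be the empirical mean and covariance of $\psi$ in the main sample. Set
$$\hat\theta_l=\ell_l^T\hat\beta+\bar\psi_l,\qquad \hat f_1(x)=g(x)^T\hat\theta,\qquad\hat\sigma(x)^2=g(x)^T\hat\Omega g(x).$$

3. With independent standard normal $\xi_i$, let $c_\alpha$ be the conditional $(1-\alpha)$-quantile of
$$\sup_{x\in I}\Big|\frac1{\sqrt N\hat\sigma(x)}\sum_{i=1}^N\xi_i\,g(x)^T\big(\psi(W^{(i)})-\bar\psi\big)\Big|.$$

4. The limits of the band are $\hat l(x),\hat u(x)=\hat f_1(x)\mp c_\alpha\hat\sigma(x)/\sqrt N$.

Algorithm 2 is the orthogonal score and multiplier bootstrap scheme of BKKS, with sample splitting as in Chernozhukov et al. (2018). The pilot is iterative soft thresholding (Daubechies et al., 2004) with robust gradients (Prasad et al., 2020). The calibration step uses the exponential potential for Blackwell approachability (Cesa-Bianchi and Lugosi, 2006), as in online multicalibration (Gupta et al., 2022). The rule for setting $c_t=0$ and the choice of $R$ ensure that calibration preserves the accuracy of the pilot in both $\ell_1$ and $\ell_2$.

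### 3.2 Practical Considerations

The nuisance step takes $O(nDd_1)$ arithmetic operations, given the vectors $Z$. Its only tuning inputs are $K$ and $A$.

The matrix $Q$ serves to make $K$ bounded. A normalized block of $d$ B-splines or wavelets has sup-norm of order $\sqrt d$, but its $\ell_1$-norm is also of order $\sqrt d$. The orthogonal cosine transform has entries at most $\sqrt{2/d}$ in absolute value. Applying it to each block gives $K\lesssim1$ and preserves both the span and the set of active blocks.

## 4 Main Results

We begin with a general dictionary. Fix $A\ge1$ and $q>2$. The quantities $t_1,B\ge1$ may grow with $n$.

**Assumption A.1.**

(i) $d_1\le n$, and $1\le\|g(x)\|_0\le t_1$ for $x\in I$.

(ii) The eigenvalues of $\Sigma$ lie in $[1/A,A]$, and $\|Z\|_\infty\le K$ almost surely.

(iii) $\operatorname{Var}(\varepsilon\mid X)\ge1/A$, $\|Y\|_{P,q}\le A$, and $\|v^TZ\|_{P,\log n}\le B\|v\|_2$ for all $v$.

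(iv) $t_1\lambda\max_l\|\ell_l\|_1=o(1)$ and $t_1^8B^2(B^2+n^{2/q})\log^{10}n\le n$.

**Assumption A.2.**
$$\sup_{x\in I}\frac{|f_1(x)-G(x)|+\sum_l|g_l(x)|\kappa_l}{\|g(x)\|_2}=o\big((nt_1\log n)^{-1/2}\big).$$

Assumption A.1 involves no sparsity. In A.2, the first term is an undersmoothing condition, and the second replaces both sparsity conditions of BKKS.

**Theorem 1.** *Under Assumptions A.1 and A.2, uniformly over $P\in\mathcal P_n$,*
$$P\big(\hat l(x)\le f_1(x)\le\hat u(x)\ \text{for all }x\in I\big)\to1-\alpha.\tag{4.1}$$

**Comment 4.1.** By (2.1), $\kappa_l\le s\lambda^2$ if either $\beta_*$ or $a_l$ has at most $s$ nonzero entries. So the second part of A.2 holds when $t_1K^2sL\log^4n\le\sqrt n$, with no smoothness of the design. The weights $|g_l(x)|/\|g(x)\|_2$ allow us to go further with a multiscale basis.

Fix an integer $k\ge1$. Let $V_j$ be the piecewise polynomials of degree less than $k$ on the dyadic cells of length $2^{-j}$ in $I=[0,1]$. For $J\ge1$, let $(1,g_1,\dots,g_{d_1})$ be the Lebesgue-orthonormal multiwavelet basis of $V_J$ (Alpert, 1993). Level $0$ spans $V_0\ominus\{1\}$. Level $j\ge1$ spans $V_j\ominus V_{j-1}$ and has $k$ functions on each cell of length $2^{1-j}$.

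Let $Q$ be the cosine transform on the $g$-block and the identity on $h$, and take $K$ to be a constant. Write $\mathcal H$ for the span of $h$ and $\mathcal H_S$ for the span of $(h_i)_{i\in S}$. Distances in $L^2(P)$ and in sup-norm are denoted by $\mathrm{dist}_2$ and $\mathrm{dist}_\infty$. Fix $\rho>0$ and put $\eta=\sqrt{d_1/n}/\log^3n$.

**Assumption A.3.**

(i) The eigenvalues of $\Sigma$ and $\operatorname{Var}(\varepsilon\mid X)$ lie in $[1/A,A]$, and $\|\varepsilon\|_{P,4}+\|f_1\|_\infty+\|f_{-1}\|_{P,4}\le A$.

(ii) $h_1=1$ and $\|h\|_\infty\le A$. For unit vectors $v$, $\|v^Th\|_{P,4}\le Ad_1^{1/4}$ and $\|v^Th\|_{P,\log n}\le n^{1/5}$.

(iii) $X_1$ takes values in $[0,1]$ with density in $[1/A,A]$, and its conditional density satisfies $p(x\mid X_{-1})\le A$.

(iv) For unit $v$ and $0\le j\le J$, the function $m_v(x)=\mathbb E[v^Th\mid X_1=x]$ satisfies $\mathrm{dist}_\infty(m_v,V_j)\le A2^{-j\rho}$.

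(v) $\int_0^1f_1=0$ and $\mathrm{dist}_\infty(f_1,V_J)\le\eta$.

(vi) At least one of the following holds.

- (a) $\mathrm{dist}_2(f_{-1},\mathcal H_S)\le\eta$ for some $S$ with $|S|\le s$.
- (b) $\mathrm{dist}_2(f_{-1},\mathcal H)\le\eta$, and $\|a_l\|_0\le s$ for all $l$.
- (c) $\sup_x\mathrm{dist}_2(p(x\mid X_{-1}),\mathcal H_S)\le\eta$ for some $S$ with $|S|\le s$.

Cases (a) and (b) each keep one of the two kinds of sparsity used by BKKS. Case (c) restricts $f_{-1}$ only through its fourth moment. Condition (iv) holds, for a suitable $A$, if $k\ge\rho$ and the conditional densities lie in a fixed Hölder ball of order $\rho$. The moment bounds in (ii) allow bounded sub-Gaussian dictionaries. They also allow additive dictionaries with $O(d_1)$ rotated wavelets per covariate, for example with independent uniform $X_2,\dots,X_p$.

**Theorem 2.** *Suppose that Assumption A.3 holds, that $d_1\le s$ and $d_1^3L^2\le n$, and that*
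$$sL\log^9n\le s_*.\tag{4.2}$$
*Then (4.1) holds uniformly over $\mathcal P_n$, and with probability $1-o(1)$,*
$$\sup_{x\in[0,1]}\big(\hat u(x)-\hat l(x)\big)\lesssim\sqrt{d_1\log n/n}.$$

The condition $d_1^3L^2\le n$ follows from (1.2) when $s_1\ge d_1$. The threshold $s_*$ exceeds $\sqrt n$ exactly when $d_1>n^{1/(4\rho+2)}$. For the converse, define
$$\omega_n=\min\Big\{\sqrt{d_1}\,\frac{sL}n,\ \Big(\frac{sL}n\Big)^{\frac{4\rho+1}{4\rho+2}}\Big\}.$$

**Theorem 3.** *Let $h=(1,X_2,\dots,X_p)^T$, $p>n^4$, $2d_1\le s\le n/L$ and $\alpha<1/2$, and let $A$ be a sufficiently large constant. Let $\mathcal P_n$ consist of all laws that satisfy A.3 with (a), (b) and (c) holding simultaneously. Then there are $P_0\in\mathcal P_n$ and $c>0$ such that every band $[l,u]$ with coverage at least $1-\alpha-o(1)$ over $\mathcal P_n$ satisfies*
$$P_0\Big(\sup_x\,(u(x)-l(x))\ge c\,\omega_n/\log n\Big)\ge1-2\alpha-o(1).$$

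**Comment 4.2 (sharpness).** If $sL=Ms_*$ with $M\ge1$, then $\omega_n\ge\sqrt{Md_1/n}$. The width in Theorem 2 is therefore unattainable once $sL\gg s_*\log^3n$, even when both sides are sparse. The remaining gap is a power of $\log n$, which we have not tried to close.

Finally, we return to the assumptions of BKKS. Their Gram matrix has eigenvalues of order $\varsigma_n^{-1}$. Multiply their dictionary by $\varsigma_n^{1/2}$, and take $Q$ to be the identity and $K\asymp\varsigma_n^{1/2}$. For $\beta_*$ only, run $T$ more pilot steps, on $T$ more batches, with threshold $\lambda_0=\lambda/K$.

**Proposition 1.** *Suppose that $d_1\le n$ and that Assumptions A.1 and A.2 of BKKS hold, with their A.1(iii) read in absolute value. Then the band covers their sieve function $f_1-b_1$ on $I$ with probability tending to $1-\alpha$, uniformly over $\mathcal P_n$. It satisfies (4.1) if also $\sup_I|b_1|/\|g\|_2=o((nt_1\log n)^{-1/2})$ for the rescaled $g$.*

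Coverage of the sieve function is also what the argument of BKKS yields, through their Theorem 2. The condition on the approximation error $b_1$ makes the undersmoothing explicit.

## 5 Proofs

### Proof of Theorem 1

Condition on training data in the event of Theorem 5 (Appendix B). On this event $\|\hat\beta\|_2+\max_l\|\hat a_l\|_2\lesssim1$. We verify Assumption B of Appendix A and apply Theorem 4.

**Variance.** For $u=g(x)/\|g(x)\|_2$, put $\ell_u=\sum_lu_l\ell_l$ and $\hat a_u=\sum_lu_l\hat a_l$. We have $\|\ell_u\|_2=1$ and $\|u\|_1\le\sqrt{t_1}$. By (B.1),
$$\ell_u^T\Sigma\hat a_u\ge1-15t_1\lambda\max_l\|\ell_l\|_1\ge\tfrac12.$$
Cauchy–Schwarz gives $\mathbb E(Z^T\hat a_u)^2\ge1/(4A)$. Conditioning on $X$ then gives $\operatorname{Var}(u^T\psi)\ge1/(4A^2)$.

**Envelope.** Let $F_a=\max_l|Z^T\hat a_l|$. Since $d_1^{1/\log n}\le e$, we have $\|F_a\|_{P,\log n}\lesssim B$. Also $F=\|\psi-\mathbb E\psi\|_\infty\le F_1+F_2$, where $F_1=F_a|Y|$ and $F_2=F_a|Z^T\hat\beta|+C$.

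Put $1/p_1=1/q+1/\log n$ and $p_2=(\log n)/2$, so that $p_1,p_2\ge2$. Hölder's inequality gives $\|F_1\|_{P,p_1}\lesssim B$ and $\|F_2\|_{P,p_2}\lesssim B^2$. For $M=CB(B+n^{1/q})\log n$ with $C$ large,
$$\mathbb E[F^21\{F>M\}]\le4\sum_{i=1}^2\mathbb E[F_i^21\{F_i>M/2\}]\le M^2\sum_{i=1}^2\Big(\frac{2\|F_i\|_{P,p_i}}M\Big)^{p_i}\le\frac{2M^2}{n\log^2n}.$$
By A.1(iv), $t_1^8M^2\log^7n=o(n)$.

**Bias.** Since $\ell_l=\Sigma a_l$,
$$\mathbb E\hat\theta_l-\theta_{*,l}=-(\hat a_l-a_l)^T\Sigma(\hat\beta-\beta_*).\tag{5.1}$$
Put $t=\|[a_l]\|_2$ and $t'=\|[\beta_*]\|_2$, both of which are bounded. By (B.1) and (B.2), the vector $y=\Sigma(\hat a_l-a_l)$ satisfies $\|y\|_\infty\lesssim\lambda$ and $\|y\|_2\lesssim t+1/n$. Applying (B.2) to $\hat\beta$ gives
$$|y^T(\hat\beta-\beta_*)|\le2|y|^T[\beta_*]+|y|^Tz\lesssim H_t([\beta_*])+t'\min(t',t)+1/n.$$
If $t'>0$, the vector $\min(1,t/t')[\beta_*]$ is feasible in the definition of $H_t$. Hence $t'\min(t',t)\le H_t([\beta_*])$. Exchanging the roles of $a_l$ and $\beta_*$ yields
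$$|\mathbb E\hat\theta_l-\theta_{*,l}|\lesssim\kappa_l+1/n.$$
By A.2 and A.1(iv), the function $\Delta(x)=\sqrt N(\mathbb E\hat f_1(x)-f_1(x))/\|g(x)\|_2$ is uniformly $o((t_1\log n)^{-1/2})$.

All bounds are uniform in $P$ and in the training data considered. Theorem 4 gives (4.1) conditionally, and integrating completes the proof. ∎

### Proof of Theorem 2

Throughout, $j$ is the level of $g_l$, $\epsilon_j=2^{-j(\rho+1/2)}$ and $r=\sqrt s\lambda$.

**Step 1: the sieve.** We have $\|g_l\|_\infty\lesssim2^{j/2}$ and $\int|g_l|\lesssim2^{-j/2}$. At most $k$ functions per level are nonzero at any point. The number $1+\|g(x)\|_2^2$ is the diagonal of the projection kernel of $V_J$, so $\|g(x)\|_2^2\asymp2^J\asymp d_1$. Further, $\|g(x)\|_1\lesssim\sqrt{d_1}$ and $\|\ell_l\|_1\le\sqrt{d_1}$.

From $d_1^3L^2\le n$ we get $d_1\lambda\lesssim n^{-1/6}\log^{3/2}n$. Thus A.1 holds with $q=4$, $K\asymp1$, $t_1\asymp\log n$ and $B\asymp n^{1/5}$.

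**Step 2: fine levels are weakly confounded.** Let $\Pi$ be the $L^2(P)$ projection onto $V_J$. It acts cell by cell. By A.3(iii) and the equivalence of norms on polynomials of degree less than $k$, $\|\Pi u\|_\infty\lesssim\|u\|_\infty$.

Define $g_l^\circ\in V_J$ by $\mathbb E[g_l^\circ u]=\int g_lu$ for all $u\in V_J$. Then $\|\sum_lv_lg_l^\circ\|_{P,2}\lesssim\|v\|_2$ for every $v$. For bounded $u$ we have $\mathbb E[g_l^\circ u]=\int g_l\,\Pi u$, and therefore
$$\mathbb E|g_l^\circ|\lesssim2^{-j/2}.$$
For $j\ge1$, $g_l^\circ$ is $P$-orthogonal to $V_{j-1}$. So A.3(iv) gives $|\mathbb E[g_l^\circ\,v^Th]|=|\mathbb E[g_l^\circ m_v]|\lesssim\epsilon_j$ for unit $v$. For $j=0$ the same bound follows from Cauchy–Schwarz.

Write $g_l^\circ=Z^Ta_l^\circ$, where $a_l^\circ$ is supported on the $g$-block and the constant. Then $\Sigma a_l^\circ-\ell_l=(0,\mathbb E[hg_l^\circ])$, which implies
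$$\|a_l-a_l^\circ\|_2\lesssim\epsilon_j,\qquad\|[a_l]\|_2\lesssim\epsilon_j+\sqrt{d_1}\lambda\lesssim2^{-j/2}.\tag{5.2}$$

**Step 3: approximation error.** By (5.2), we can write $Z^Ta_l=\phi_l(X_1)+u_l$ with $\phi_l\in V_J$, $u_l\in\mathcal H$ and $\mathbb E|\phi_l|+\mathbb E|u_l|\lesssim2^{-j/2}$. Put
$$\pi_l=\mathbb E[\phi_l\mid X_{-1}]=\int\phi_l(x)\,p(x\mid X_{-1})\,dx.$$
Then $|\pi_l|\lesssim2^{-j/2}$. Since $Z^Ta_l$ is orthogonal to $\mathcal H$, the function $-u_l$ is the projection of $\pi_l$ onto $\mathcal H$. In case (c), Minkowski's inequality gives
$$\mathrm{dist}_2(u_l,\mathcal H_S)\le\mathrm{dist}_2(\pi_l,\mathcal H_S)\lesssim\eta2^{-j/2}.\tag{5.3}$$
So in all three cases
$$|\mathbb E[(Z^Ta_l)f_{-1}]|\le\mathrm{dist}_2(\pi_l,\mathcal H)\,\mathrm{dist}_2(f_{-1},\mathcal H)\lesssim\eta2^{-j/2}.$$
By A.3(v), $f_1=g^T\theta_0+b_1$ with $\|b_1\|_\infty\le2\eta$. Hence
$$|\theta_{*,l}-\theta_{0,l}|=|\mathbb E[(Z^Ta_l)(b_1+f_{-1})]|\lesssim\eta2^{-j/2}.$$
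Summing over levels gives $\|G-f_1\|_\infty\lesssim\eta\log n$.

**Step 4: the numbers $\kappa_l$.** In case (a), the regression function is within $3\eta$ in $L^2(P)$ of a combination of at most $2s$ coordinates of $Z$. So $\beta_*$ has norm $O(\eta)$ outside these coordinates. In cases (b) and (c), $a_l$ has norm $O(\eta2^{-j/2})$ outside a set of at most $3s$ coordinates. For (c) this follows from (5.3) and the eigenvalue bound.

Apply (2.1) to $\beta_*$ in case (a) and to $a_l$ otherwise. With (5.2), each case gives
$$\kappa_l\lesssim r\min(r,\|[a_l]\|_2)+\eta2^{-j/2}\lesssim r\min(r,\epsilon_j)+r\sqrt{d_1}\lambda+\eta2^{-j/2}.$$
Now $\min(r,\epsilon_j)\le r^{2\rho/(2\rho+1)}\epsilon_j^{1/(2\rho+1)}$ and $\epsilon_j^{1/(2\rho+1)}=2^{-j/2}$. Therefore
$$\sum_l|g_l(x)|\kappa_l\lesssim\log n\cdot\min\big\{\sqrt{d_1}r^2,\ r^{\frac{4\rho+1}{2\rho+1}}\big\}+rd_1\lambda+\eta\log n.\tag{5.4}$$
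By (4.2), $r^2\lesssim s_*/(n\log^6n)$. Whichever term attains the maximum in $s_*$, the minimum in (5.4) is $O(\sqrt{d_1/n}/\log^3n)$. Since $s_*\le\sqrt{nd_1}$, we also have
$$(rd_1\lambda)^2\lesssim\frac{d_1}n\sqrt{\frac{d_1^3L^2}n}\,\log^{-3}n.$$
Thus (5.4) and $\|G-f_1\|_\infty$ are $o(\sqrt{d_1/n}/\log n)$. This is A.2, and Theorem 1 gives the coverage.

**Step 5: width.** Condition on the training data as before. By (B.1), (B.2), (5.2) and $\|a_l^\circ\|_1\lesssim\sqrt{d_1}$,
$$\|\hat a_l-a_l^\circ\|_2+|a_l^T\Sigma(\hat\beta-\beta_*)|\lesssim\epsilon_j+\sqrt{d_1}\lambda.$$
The second term on the left equals $|\ell_l^T\hat\beta-\theta_{*,l}|$. Because $\rho>0$, we have $\sum_l|g_l(x)|(\epsilon_j+\sqrt{d_1}\lambda)\lesssim1$. It follows that
$$\sum_lg_l(x)Z^T\hat a_l=\phi(X_1)+w^Th,\qquad Y-Z^T\hat\beta=\varepsilon+R_1(X_1)+R_{-1}(X_{-1}),$$
where
$$\mathbb E\phi^2\lesssim d_1,\qquad\|w\|_2+\|R_1\|_\infty+\|R_{-1}\|_{P,2}\lesssim1,\qquad\|R_{-1}\|_{P,4}\lesssim d_1^{1/4}.$$
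By A.3(i), $\mathbb E[(\varepsilon+R_1)^2\mid X]\lesssim1$. By A.3(iii), $\mathbb E[\phi^2\mid X_{-1}]\lesssim d_1$. By A.3(ii), $\mathbb E[(w^Th)^2R_{-1}^2]\lesssim d_1$. Hence $\operatorname{Var}(g(x)^T\psi)\lesssim d_1$, and Theorem 4 gives $\sup_x\hat\sigma(x)^2\lesssim d_1$ with probability $1-o(1)$.

On each of the $2^J$ finest cells, $g(x)$ lies in a subspace of dimension at most $k$. The bootstrap supremum over that cell is thus dominated by a $\chi_k$ variable. A union bound gives $c_\alpha\lesssim\sqrt{\log n}$. ∎

### Proof of Theorem 3

We use a random sparse set of weak confounders, as in Ren et al. (2015) and Cai and Guo (2017), and attach it to one wavelet at the least favorable level.

**Step 1: construction.** Put $s'=\lfloor s/2\rfloor$, $b^2=\log(p-1)/(36n)$ and $r_0=b\sqrt{s'}$. Then $r_0\le1/6$ and $r_0^2\asymp sL/n$. If $\epsilon_J\ge r_0$, take $j=J$. Otherwise take the smallest $j\ge1$ with $\epsilon_j<r_0$, so that $\epsilon_j\asymp r_0$. In both cases
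$$2^{j/2}r_0\min(r_0,\epsilon_j)\gtrsim\omega_n.\tag{5.5}$$
Let $\phi$ be a basis function of level $j$, and put $b'=\min(r_0,\epsilon_j)/(\sqrt{s'}\log n)\le b$.

Let $X_2,\dots,X_p$ be independent uniform signs. For $S\subset\{2,\dots,p\}$ with $|S|=s'$, put
$$\Lambda_S=\sum_{i\in S}X_i,\qquad U_S=\mathrm{clip}_{1/(2\|\phi\|_\infty)}(b'\Lambda_S),\qquad\vartheta=b\,\mathbb E[\Lambda_SU_S].$$
The number $\vartheta$ does not depend on $S$. Under $P_S$, let
$$p(x\mid X_{-1})=1+\phi(x)U_S,\qquad Y=-\vartheta\phi(X_1)+b\Lambda_S+\varepsilon,$$
with $\varepsilon$ standard normal and independent of $X$. Then $X_1$ is uniform and $\mathbb E[Y\mid X_1]=0$. Under $P_0$, let $(X_1,Y)$ have the same law as under $P_S$ but be independent of $X_{-1}$. Thus $f_1=f_{-1}=0$ under $P_0$.

**Step 2: these laws belong to $\mathcal P_n$.** The clipping level is at least $cb'\sqrt{s'}\log n$. Hoeffding's inequality therefore gives
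$$\|U_S-b'\Lambda_S\|_{P,2}\le b'\sqrt{s'}/n^2.\tag{5.6}$$
This proves (c) for $P_S$, and (a) is immediate. The matrix $\Sigma$ differs from the identity only on the $g$-block and $S$, and by at most $b'\sqrt{s'}=o(1)$ in operator norm. This proves (b) and the eigenvalue bound.

Next, $m_v=v_1+\phi\,\mathbb E[U_S\,v^Th]$ lies in $V_j$ and is within $C2^{-j\rho}/\log n$ of a constant. This proves A.3(iv). The conditional density lies in $[1/2,3/2]$ and $\vartheta\|\phi\|_\infty=o(1)$. The moment conditions follow from Khintchine's inequality. Under $P_0$, the error is $Y$ and its conditional variance lies in $[1,2]$. The other conditions hold by independence.

**Step 3: the laws cannot be distinguished.** Let $\mathcal L_S=dP_S/dP_0$ and let $\varphi$ be the standard normal density. Use the coordinate $y=Y+\vartheta\phi(X_1)$. Under $P_S$, the density of $(X_1,y)$ given $X_{-1}$ is $(1+\phi U_S)\varphi(y-b\Lambda_S)$.

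By Jensen's inequality, the average of this density over $X_{-1}$ is at least $\frac12e^{-r_0^2/2}\varphi(y)$. Its variance over $X_{-1}$ is at most its mean squared distance from $\varphi(y)$. Using $\int\phi=0$ and $\int\phi^2=1$, we obtain
$$\mathbb E_0(\mathcal L_S-1)^2\le2e^{r_0^2/2}\Big(\mathbb E\big[(1+U_S^2)e^{b^2\Lambda_S^2}\big]-1\Big)\le2e^{r_0^2/2}\big((1-4r_0^2)^{-1/2}-1\big)\le9r_0^2.$$
The middle step uses $|U_S|\le b|\Lambda_S|$ and the sub-Gaussianity of $\Lambda_S$.

Given $(X_1,Y)$, the ratio $\mathcal L_S$ is a symmetric function of $X_S$ with mean one. Its Fourier–Walsh coefficients of order $i$ share a value $\mathsf c_i$ that does not depend on $S$. For $\nu=|S\cap S'|$ and $i\ge1$ we have $\binom\nu i\le\frac\nu{s'}\binom{s'}i$, a comparison also used by Dembo et al. (2001). Hence
$$\mathbb E_0[\mathcal L_S\mathcal L_{S'}]=1+\sum_{i\ge1}\binom\nu i\mathbb E_0\mathsf c_i^2\le1+\frac\nu{s'}\,9r_0^2\le e^{9b^2\nu}.$$
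Let $\bar P$ be the average of $P_S^n$ over $S$. For independent uniform $S,S'$, the overlap $\nu$ is hypergeometric. Its moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). Therefore
$$1+\chi^2(\bar P\,\|\,P_0^n)\le\mathbb Ee^{9nb^2\nu}\le\exp\big(s'^2(p-1)^{-3/4}\big)\to1.$$

**Step 4: conclusion.** Every $P_S$ has $f_1=-\vartheta\phi$, and the total variation distance between $\bar P$ and $P_0^n$ tends to zero. So under $P_0$ the band contains both $0$ and $-\vartheta\phi$ with probability at least $1-2\alpha-o(1)$. By (5.6), $\vartheta\ge bb's'/2$. Since $\|\phi\|_\infty\gtrsim2^{j/2}$, (5.5) gives $\vartheta\|\phi\|_\infty\gtrsim\omega_n/\log n$. ∎

### Proof of Proposition 1

Let $s=\max(s_1,s_2)\ge1$ and $f=f_1+f_{-1}$. Let $\beta^\circ$ be the rescaled coefficient vector of BKKS. Their A.1(ii) and A.2(i)–(iv) give our A.1(ii), $\|Y\|_{P,2}\lesssim1$, and
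$$\|\beta^\circ\|_0\le s+1,\qquad|f-Z^T\beta^\circ|+\|\beta_*-\beta^\circ\|_2\lesssim\sqrt s\lambda_0,\qquad\|a_l\|_1\lesssim1,\qquad\|[a_l]\|_2\lesssim\sqrt s\lambda.$$
For the last two bounds, note that $a_l$ is a bounded multiple of $(1,-\gamma_0^{(l)})$ in their notation, up to the order of coordinates.

Their A.2(v)(a) gives
$$t_1^3K^2s^2L^2\lesssim n^{1-2/q},\qquad t_1^{12}K^6\lesssim n^{1-2/q}.\tag{5.7}$$
In particular $t_1\lambda=o(1)$. The geometric mean of the two bounds shows that $K\sqrt s\lambda=o(1)$.

By Step 1 of Appendix B, the first $T$ pilot steps end within $O(\sqrt s\lambda)$ of $\beta_*$. For any $v$ that close to $\beta_*$, their bound on the conditional variance gives
$$\max_i\|Z_i(Y-Z^Tv)\|_{P,2}\lesssim1+K\sqrt s\lambda\lesssim1.$$
The same induction therefore applies to the next $T$ steps with threshold $\lambda_0$, and it yields $\|\tilde\beta-\beta_*\|_2\lesssim\sqrt s\lambda_0$. Applying (B.3) with center $\beta^\circ$ and threshold $\lambda_0$ gives $\|\tilde\beta-\beta^\circ\|_1\lesssim s\lambda_0$. By (B.5), $\hat\beta$ obeys both bounds too.

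By (B.2), $\|\hat a_l-a_l\|_2\lesssim\sqrt s\lambda$ and $\|\hat a_l\|_1\lesssim1$. Since $Ks\lambda_0=o(1)$, we get $\|\psi\|_\infty\lesssim K(|\varepsilon|+1)$. By (5.7), Assumption B(ii) holds with $M=CKn^{1/q}\log n$. The variance bound is as in the proof of Theorem 1.

The bias (5.1) is $O(Ks\lambda_0^2)$. Their A.1(iii) gives $|\theta_{*,l}-\beta_l^\circ|\lesssim\delta_n/\sqrt n$, and their A.2(v)(a) gives $t_1^3\delta_n^2\log n=o(1)$. So both errors are $o(1/(t_1\sqrt{n\log n}))$. As $\|g(x)\|_1\le\sqrt{t_1}\|g(x)\|_2$, Theorem 4 proves both claims. ∎

## Appendix A: Uniformly valid confidence bands

Let $\bar\psi$ and $\hat\Omega$ be the empirical mean and covariance of $N$ independent copies of $\psi\in\mathbb R^{d_1}$, where $n/2\le N\le n$. Assume A.1(i). Write
$$u=u(x)=g(x)/\|g(x)\|_2,\qquad\sigma_u^2=\operatorname{Var}(u^T\psi),\qquad\hat\sigma_u^2=u^T\hat\Omega u,\qquad F=\|\psi-\mathbb E\psi\|_\infty.$$
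Define $c_\alpha$ as in Algorithm 2, and put $\mathfrak h=t_1\log n$.

**Assumption B.**

(i) $\inf_x\sigma_{u(x)}^2\gtrsim1$.

(ii) For some $M\ge1$, $n\,\mathbb E[F^21\{F>M\}]=o(M^2)$ and $t_1M^2\mathfrak h^7=o(n)$.

(iii) $\Delta$ is a nonrandom function with $\sup_x|\Delta(x)|=o(\mathfrak h^{-1/2})$.

**Theorem 4.** *Under Assumption B, $\sup_x|\hat\sigma_u/\sigma_u-1|\to0$ in probability, and*
$$\mathcal T=\sup_{x\in I}\frac{|\sqrt Nu^T(\bar\psi-\mathbb E\psi)+\Delta(x)|}{\hat\sigma_u}\qquad\text{satisfies}\qquad P(\mathcal T\le c_\alpha)\to1-\alpha.$$

*Proof.* We use three known facts about centered vectors in $\mathbb R^d$, $d\ge3$, with unit variances.

- For $N$ i.i.d. vectors with coordinates bounded by $b$, the normalized sum and its Gaussian counterpart assign probabilities to rectangles that differ by at most $C(b^2\log^7(dN)/N)^{1/6}$ (Chernozhukov et al., 2017, Proposition 2.1).
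- If the largest entrywise difference of two Gaussian covariance matrices is $\delta$, the Kolmogorov distance between the maxima is at most $C\delta^{1/3}(1\vee\log(d/\delta))^{2/3}$ (Chernozhukov et al., 2013, Lemma 3.1).
- The maximum of a Gaussian vector falls in an interval of length $\delta$ with probability at most $C\delta\sqrt{\log d}$ (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1).

Absolute values are handled by adjoining the negated coordinates.

**Step 1: truncation.** Assume $\mathbb E\psi=0$. Replace $\psi$ by the centered version of $\psi1\{F\le M\}$. With probability $1-o(1)$ no observation is truncated. All observations are then shifted by the same vector, of sup-norm at most $M/n$.

This shift leaves $\hat\Omega$ and $c_\alpha$ unchanged and can be absorbed into $\Delta$. The variances $\sigma_u^2$ change by at most $2t_1M^2/n=o(1)$. So we may assume $\|\psi\|_\infty\le2M\le2\sqrt n$.

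**Step 2: discretization.** The $u(x)$ are $t_1$-sparse unit vectors. They therefore contain an $n^{-3}$-net $\mathcal U$ in the $\ell_1$-norm with $\log|\mathcal U|\lesssim\mathfrak h$. Moving to the nearest net point changes $u^T\psi$, $\sigma_u$ and $\hat\sigma_u$ by at most $2n^{-5/2}$.

The variables $u^T\psi/\sigma_u$ are bounded by $b=C\sqrt{t_1}M$, and their pairwise products have variance at most $b^2$. Put $\delta=(b^2\mathfrak h/n)^{1/2}=o(\mathfrak h^{-3})$. By Bernstein's inequality, with probability $1-o(1)$, all their empirical covariances over $\mathcal U$ are within $C\delta$ of the true ones, and
$$\mathcal T_0:=\max_{u\in\mathcal U}\sqrt N|u^T\bar\psi|/\sigma_u\lesssim\sqrt{\mathfrak h}.$$
On this event $\sup_x|\hat\sigma_u/\sigma_u-1|\lesssim\delta$ and $|\mathcal T-\mathcal T_0|=o(\mathfrak h^{-1/2})$.

The bootstrap vector is conditionally $\mathcal N(0,\hat\Omega)$, so its sup-norm is at most $n$ with conditional probability $1-o(1)$. Restricting the bootstrap supremum to $\mathcal U$ then changes it by $O(1/n)$.

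**Step 3: quantiles.** Let $\Phi_n$ be the continuous distribution function of the Gaussian counterpart of $\mathcal T_0$. By the first and third facts, the distribution function of $\mathcal T$ is uniformly within $o(1)$ of $\Phi_n$. By the second and third facts, so is the conditional distribution function of the bootstrap supremum, with probability $1-o(1)$. Hence, with probability $1-o(1)$, $c_\alpha$ lies between the nonrandom $(1-\alpha\mp o(1))$-quantiles of $\Phi_n$. This proves the claim. ∎

## Appendix B: Uniform nuisance function estimation

**Theorem 5.** *Assume A.1(ii), $\|Y\|_{P,2}\le A$, $d_1\le n$ and $\lambda=o(1)$. With probability $1-o(1)$, simultaneously for $v_*\in\{\beta_*,a_1,\dots,a_{d_1}\}$, the output of Algorithm 1 satisfies*
$$\|\Sigma(\hat v-v_*)\|_\infty\le15\lambda\tag{B.1}$$
*and, for some vector $z\ge0$,*
$$|\hat v-v_*|\le2[v_*]+z,\qquad\|z\|_2^2+\lambda\|z\|_1\lesssim\|[v_*]\|_2^2+n^{-2}.\tag{B.2}$$

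*Proof.* Every target satisfies $\|v_*\|_2\le A^2$. Whenever $\|v\|_2\lesssim1$, we have $\max_i\|\zeta_i(W,v)\|_{P,2}\lesssim K$. Note also that $K^2L/m=o(\lambda^2)$. It suffices to treat one target with failure probability $o(1/n)$.

**Step 1: the pilot.** If $|y|\le\lambda$, then $\mathrm{soft}_\lambda(a+y)$ lies between $0$ and $a$ and is within $2\lambda$ of $a$. Soft thresholding is also 1-Lipschitz. So for $|e|\le\lambda/2$ and any real $a,u$,
$$|\mathrm{soft}_\lambda(a+u+e)-a|\le2(|a|\wedge\lambda)+|u|\,1\{|u|>\lambda/2\}.\tag{B.3}$$

Suppose $\|v_{t-1}-v_*\|_2\le3A^4$. Apply Chebyshev's inequality to each block mean and Hoeffding's inequality to the number of bad blocks. With conditional probability at least $1-De^{-4L}\ge1-n^{-3}$,
$$\|\hat\mu_t-\Sigma(v_*-v_{t-1})\|_\infty\le CK\sqrt{L/m}\le\lambda/2.$$
Then $v_t=\mathrm{soft}_\lambda(v_*+u_t+e_t)$, where $u_t=(\mathrm{Id}-\Sigma/A)(v_{t-1}-v_*)$ and $\|e_t\|_\infty\le\lambda/2$. By (B.3),
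$$\|v_t-v_*\|_2\le(1-A^{-2})\|v_{t-1}-v_*\|_2+2\|[v_*]\|_2.$$
This preserves the bound $3A^4$, so by induction it holds for all $t\le T$ with probability at least $1-Tn^{-3}$.

Put $\varrho=\|[v_*]\|_2+1/n$. Since $T/\log n\to\infty$, both $\|\tilde v-v_*\|_2$ and $\|u_T\|_2$ are $O(\varrho)$. Applying (B.3) at the last step gives
$$|\tilde v-v_*|\le2[v_*]+z',\qquad z'=|u_T|\,1\{|u_T|>\lambda/2\},$$
and $\|z'\|_2^2+\lambda\|z'\|_1\le3\|u_T\|_2^2\lesssim\varrho^2$.

**Step 2: an accepted radius gives calibration.** Condition on such a pilot. Let $R^*$ be the smallest grid point that is at least $A\|\tilde v-v_*\|_2$, and fix $R\le R^*$. Write $\gamma_t=\Gamma_t-\Gamma_{t-1}$ and $\mu_t=\Sigma(v_*-\tilde v-c_t)$. Let $\mathbb E_t$ denote expectation given $W_1,\dots,W_{t-1}$.

Since $\|\tilde v+c_t\|_2\lesssim1$, we have $\tau^2\mathbb E_t\zeta_i^2\le C\tau^2K^2\le L/m$. Together with $|y-\mathrm{clip}_1(y)|\le y^2$, this gives
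$$\mathbb E_t\gamma_{ti}^2\le L/m,\qquad|\mathbb E_t\gamma_{ti}-\tau\mu_{ti}|\le L/m.$$
As $e^y\le1+y+y^2$ on $[-1,1]$,
$$\mathbb E_te^{\pm\gamma_{ti}}\le1\pm\tau\mu_{ti}+2L/m.\tag{B.4}$$
Iterating gives $\mathbb E\exp\{\pm(\Gamma_{mi}-\tau\sum_t\mu_{ti})\}\le e^{2L}$. By Markov's inequality and a union bound, with probability $1-O(n^{-4}\log n)$,
$$\Big\|\Gamma_m-\tau\sum_t\mu_t\Big\|_\infty\le7L\qquad\text{for all }R\le R^*.$$
If the algorithm selects such a radius, then $\|\Sigma(v_*-\hat v)\|_\infty=\|m^{-1}\sum_t\mu_t\|_\infty\le15L/(m\tau)=15\lambda$.

**Step 3: the radius $R^*$ is accepted.** Take $R=R^*$ and put $\Psi_t=\sum_i\cosh\Gamma_{ti}$. By (B.4),
$$\mathbb E_t\Psi_t\le(1+2L/m)\Psi_{t-1}+\tau w_t^T\mu_t.$$
If $c_t\ne0$, the eigenvalue bounds give
$$w_t^T\mu_t\le(w_t^T\Sigma w_t)^{1/2}\big(\sqrt A\,\|v_*-\tilde v\|_2-R/\sqrt A\big)\le0.$$
If $c_t=0$, then
$$w_t^T\mu_t\le R\|w_t\|_2\le\lambda\|w_t\|_1\le\lambda\Psi_{t-1}.$$
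In both cases $\mathbb E_t\Psi_t\le(1+3L/m)\Psi_{t-1}$. Hence $\mathbb E\Psi_m\le De^{3L}\le e^{4L}$, and $P(\|\Gamma_m\|_\infty>8L)\le2n^{-4}$.

**Step 4: conclusion.** Outside the exceptional events, the selected radius satisfies $R\le R^*\le2A\|\tilde v-v_*\|_2+1/n$. So (B.1) holds by Step 2. By construction $\|c_t\|_2\le R$ and $\|c_t\|_1\le R^2/\lambda$, which gives
$$\|\hat v-\tilde v\|_2^2+\lambda\|\hat v-\tilde v\|_1\lesssim\|\tilde v-v_*\|_2^2+n^{-2}.\tag{B.5}$$
Taking $z=z'+|\hat v-\tilde v|$ proves (B.2). ∎

## References

Alpert, B. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.

Bach, P., Klaassen, S., Kueck, J. and Spindler, M. (2020). Estimation and uniform inference in sparse high-dimensional additive models. arXiv:2004.01623, version of April 2024.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

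Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* 50.

Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Daubechies, I., Defrise, M. and De Mol, C. (2004). An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.* 57.

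Dembo, A., Kagan, A. and Shepp, L. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7.

Fan, Q., Guo, Z., Mei, Z. and Zhang, C.-H. (2023). Inference for nonlinear endogenous treatment effects accounting for high-dimensional covariate complexity. arXiv:2310.08063.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* 49.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Guo, Z. and Zhang, C.-H. (2019). Local inference in additive models with decorrelated local linear estimator. arXiv:1907.12732.

Gupta, V., Jung, C., Noarov, G., Pai, M. and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. *ITCS.*

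Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Kozbur, D. (2021). Inference in additively separable models with a high-dimensional set of conditioning variables. *J. Bus. Econom. Statist.* 39.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Lu, J., Kolar, M. and Liu, H. (2020). Kernel meets sieve: post-regularization confidence bands for sparse additive model. *J. Amer. Statist. Assoc.* 115.

Meier, L., van de Geer, S. and Bühlmann, P. (2009). High-dimensional additive modeling. *Ann. Statist.* 37.

Prasad, A., Suggala, A., Balakrishnan, S. and Ravikumar, P. (2020). Robust estimation via robust gradient estimation. *J. R. Stat. Soc. B* 82.

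Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Wang, Y. and Shah, R. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.* 52.

Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
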